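# Generalized TD Learning under Misspecification: A Sharp Convergence Threshold and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal TD learning (Ueno et al., 2011) divides each temporal difference (TD) error by an online estimate of its conditional second moment. Its authors left open whether it converges when the value function is misspecified. We answer this for finite Markov reward processes, linear features, and weights estimated by per-state sample averages. Suppose that, at an equilibrium, the mean squared TD error is the same in every state and the squared Bellman residual is at most a fraction $\beta$ of it. The algorithm converges locally if $\beta<(1-\gamma)/2$, where $\gamma$ is the discount factor. For every $\beta>(1-\gamma)/2$ there is an eight-state on-policy example in which it converges with probability zero from any initialization. For any bound on the ratio of mean squared TD errors between states, we also determine the worst-case local convergence exponent whenever it is below $1/2$. When that ratio is unrestricted, an arbitrarily small approximation error lets the warm-started algorithm approximately follow any Lipschitz flow on a ball, and computing an approximate equilibrium is PPAD-complete.

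**Keywords:** reinforcement learning, policy evaluation, TD learning, estimating function, misspecification

## 1. Introduction

Policy evaluation in reinforcement learning usually relies on a parametric model that does not contain the true value function. TD learning tolerates this: with linear features and on-policy data, it converges whether or not the model is correct (Tsitsiklis and Van Roy, 1997). In general, however, it is statistically inefficient. Ueno et al. (2011) identified the martingale estimating function with the smallest asymptotic variance and built an online algorithm on it, *Optimal TD learning*. Their convergence analysis assumes a correct model, and their Section 8 asks what happens without that assumption.

The difficulty is a feedback loop. The weights depend on squared TD errors, which depend on the current parameter. Under a correct model all weightings have the same solution. Under an incorrect model the solution moves with the weights.

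We describe this loop by two numbers, evaluated at an equilibrium. The *residual share* $\beta$ is the largest fraction of a state's mean squared TD error that is due to its Bellman residual. The *variance ratio* $K$ compares the largest and smallest mean squared TD errors. For $\beta\le1/2$, put

$$
\Lambda=2\beta+\frac{K+1}{\sqrt K}\,\gamma\sqrt{\frac{\beta(1-\beta)}{1-\gamma^2}}. \tag{1}
$$

For finite state spaces, linear features and per-state sample averages, we prove the following.

(a) After a long warm start near an equilibrium, the error is $o(t^{-\alpha})$ with high probability whenever $0\le\alpha<\min\{1/2,\,1-\sqrt\Lambda\}$ (Theorem 3). No exponent $\alpha\in[0,1/2)$ above $1-\sqrt\Lambda$ can be guaranteed, even with one feature (Theorem 5).

(b) For $K=1$, the condition $\Lambda<1$ reads $\beta<(1-\gamma)/2$. Above this threshold there is a reversible eight-state process with two features on which the algorithm almost surely fails to converge (Theorem 6).

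(c) With no bound on $K$, the warm-started algorithm can follow any Lipschitz flow on a ball, to any accuracy on every window of a prescribed length. The approximation error can be arbitrarily small (Theorem 8).

(d) With no bound on $K$, finding an approximate equilibrium is PPAD-complete (Theorem 9). This obstruction does not depend on the stepsizes or the gain matrix.

Section 2 defines the algorithm. Section 3 establishes (a) and (b), and Section 4 establishes (c) and (d). Sections 5 and 6 discuss earlier work and remaining questions. The appendices contain the proofs.

## 2. Markov Reward Processes and Optimal TD Learning

A Markov reward process (MRP) generates transitions $z_t=(s_{t-1},s_t,r_t)$. Its value function is $V(s)=\mathbb E[\sum_{t\ge1}\gamma^{t-1}r_t\mid s_0=s]$, where $0<\gamma<1$. We approximate $V(s)$ by $\phi(s)^\top\theta$.

**Assumption 1** *The state space $S$ is finite and the chain is irreducible, with stationary distribution $\mu$.*

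**Assumption 2** *Rewards are bounded and have positive conditional variance given each possible pair $(s_{t-1},s_t)$.*

**Assumption 3** *The feature vectors $\phi(s)$ span $\mathbb R^m$.*

These assumptions hold throughout, including in every example. The model need not contain $V$.

### 2.1 Equilibria

Let $x_t=\phi(s_{t-1})-\gamma\phi(s_t)$, so that the TD error is $\varepsilon(z_t,\theta)=x_t^\top\theta-r_t$. Writing $\mathbb E_s$ for expectation given $s_{t-1}=s$, define

$$
d_s=\mathbb E_s[x_t],\qquad \bar r_s=\mathbb E_s[r_t],\qquad b_s(\theta)=d_s^\top\theta-\bar r_s,\qquad v_s(\theta)=\mathbb E_s[\varepsilon(z_t,\theta)^2].
$$

Here $b_s$ is the Bellman residual. Assumption 2 bounds $v_s$ away from zero. The vectors $d_s$ span $\mathbb R^m$, because $I-\gamma P$ is invertible for the transition matrix $P$.

The optimal weight of Ueno et al., evaluated at $\theta$, is $d_s/v_s(\theta)$. The corresponding estimating function has stationary mean

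$$
F(\theta)=\sum_s\mu(s)\frac{d_sb_s(\theta)}{v_s(\theta)}=Q(\theta)\theta-q(\theta),
$$

where

$$
Q(\theta)=\sum_s\mu(s)\frac{d_sd_s^\top}{v_s(\theta)},\qquad q(\theta)=\sum_s\mu(s)\frac{d_s\bar r_s}{v_s(\theta)}. \tag{2}
$$

An *equilibrium* is a zero of $F$, or equivalently a fixed point of $\Psi(\theta)=Q(\theta)^{-1}q(\theta)$.

The vector $\Psi(\theta)$ is a weighted least squares solution of the equations $b_s=0$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of their nonsingular $m\times m$ subsystems. Hence $\Psi$ is bounded, and Brouwer's theorem gives an equilibrium.

The *residual share* at $\theta$ is $\max_s b_s(\theta)^2/v_s(\theta)$. The *variance ratio* at $\theta$ is $\max_s v_s(\theta)/\min_s v_s(\theta)$.

### 2.2 The Algorithm

The algorithm maintains $X_t=(D_t,W_t,A_t,B_t)$. The first two components are tables with entries $D_t(s)\in\mathbb R^m$ and $W_t(s)>0$. With $w_t=D_{t-1}(s_{t-1})/W_{t-1}(s_{t-1})$, the update is

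$$
X_t=X_{t-1}+\frac1t(H_t-X_{t-1}),\qquad \hat\theta_t=A_t^{-1}B_t, \tag{3}
$$

$$
H_t=\Big(\big(\mathbf 1\{s_{t-1}=s\}\,x_t\big)_s,\ \big(\mathbf 1\{s_{t-1}=s\}\,\varepsilon(z_t,\hat\theta_{t-1})^2\big)_s,\ w_tx_t^\top,\ w_tr_t\Big).
$$

If $A_t$ is singular, the previous estimate is retained. When successive matrices are invertible, (3) gives

$$
\hat\theta_t=\hat\theta_{t-1}-\frac1tA_t^{-1}w_t\,\varepsilon(z_t,\hat\theta_{t-1}).
$$

This is the rule in Equations (25)–(27) of Ueno et al. (2011), with conditional expectations estimated by per-state sample averages as in their experiments.

Let $\mathcal D$ be the open set on which $W>0$ and $A$ is invertible. An *initialization* consists of a time $n\ge1$ and a value $X_n\in\mathcal D$ determined by the first $n$ transitions.

A *warm start of length $n$ at $\theta_0$* holds the parameter at $\theta_0$ until time $n$, updates $D,W,A$ meanwhile, and then sets $B_n=A_n\theta_0$. By the ergodic theorem, as $n\to\infty$ the resulting $X_n$ converges almost surely to $X(\theta_0)$, where

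$$
X(\theta)=\big((\mu(s)d_s)_s,\ (\mu(s)v_s(\theta))_s,\ Q(\theta),\ Q(\theta)\theta\big).
$$

**Lemma 1** *Fix an initialization and $0\le\alpha<1/2$. Almost surely, if $\hat\theta_t-\theta=o(t^{-\alpha})$ for some $\theta$, then $\theta$ is an equilibrium and $X_t-X(\theta)=o(t^{-\alpha})$.*

See Appendix B for the proof.

## 3. The Convergence Threshold

### 3.1 Local Convergence

The strength of the feedback at an equilibrium $\bar\theta$ is described by the Jacobian $M=\partial\Psi(\bar\theta)$. On-policy sampling bounds its spectrum independently of the features, the number of states and the mixing time.

**Lemma 2** *Suppose that an equilibrium has residual share at most $\beta\le1/2$ and variance ratio at most $K$. Then every eigenvalue of $M$ has modulus at most the number $\Lambda$ in (1).*

See Appendix C for the proof.

The algorithm averages twice around the loop, once in $W_t$ and once in $(A_t,B_t)$. Its rate therefore depends on the square roots of these eigenvalues.

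**Theorem 3** *Let $\bar\theta$ satisfy the hypotheses of Lemma 2, and let $0\le\alpha<\min\{1/2,\,1-\sqrt\Lambda\}$. There is a neighborhood of $\bar\theta$ such that, after a warm start of length $n$ at any of its points,*

$$
\Pr\{\hat\theta_t-\bar\theta=o(t^{-\alpha})\text{ as }t\to\infty\}\longrightarrow1\qquad(n\to\infty).
$$

See Appendix D for the proof.

### 3.2 Matching Lower Bounds

Reward noise prevents the algorithm from converging faster than its linearization allows. Below, $\sqrt\lambda$ is the principal square root.

**Lemma 4** *Let $0\le\alpha<1/2$, and suppose that every eigenvalue $\lambda$ of $M$ satisfies $\operatorname{Re}\sqrt\lambda>1-\alpha$. Suppose also that the reward has at least three support points given each possible pair of states. Then, for every initialization,*

$$
\Pr\{\hat\theta_t-\bar\theta=o(t^{-\alpha})\}=0.
$$

See Appendix E for the proof.

**Theorem 5** *Let $\gamma\in(0,1)$, $K\ge1$ and $0<\beta\le1/2$. Let $\alpha\in[0,1/2)$ satisfy $\alpha>1-\sqrt\Lambda$. There is an MRP with one feature and an equilibrium $\bar\theta$ of residual share $\beta$ and variance ratio $K$ such that, for every initialization,*

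$$
\Pr\{\hat\theta_t-\bar\theta=o(t^{-\alpha})\}=0.
$$

See Appendix F for the proof.

For $1/4<\Lambda<1$, the worst-case local exponent is thus exactly $1-\sqrt\Lambda$. This separates online from batch estimation. In this range $\partial F(\bar\theta)=Q(\bar\theta)(I-M)$ is invertible. If the moments defining $F$ are replaced by sample averages, the implicit function theorem gives a root with error $O_p(t^{-1/2})$. The equality of online and batch rates, which Ueno et al. establish for correct models, therefore fails before convergence does. For $K=1$ and $\gamma\to1$, the slowdown begins at $\beta\sim(1-\gamma)/32$.

When $\Lambda>1$, Theorem 5 excludes convergence to one particular equilibrium. Two features suffice to exclude every limit.

**Theorem 6** *Let $\gamma\in(0,1)$ and $\beta>(1-\gamma)/2$. There is an MRP with eight states, two features and a positive symmetric transition matrix such that:*

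*(a) it has exactly one equilibrium, with variance ratio $1$ and residual share at most $\beta$;*

*(b) for every initialization, the probability that $\hat\theta_t$ converges is zero.*

See Appendix G for the proof.

## 4. Unrestricted Variance Ratios

### 4.1 Prescribing the Feedback

The table $W_t$ averages squared errors over past parameter values. For a compactly supported probability measure $\nu$ on $\mathbb R^m$, we therefore write $v_s(\nu)=\int v_s\,d\nu$, and define $Q(\nu)$ and $q(\nu)$ by substituting $v_s(\nu)$ in (2). For a nonempty set $I$ of coordinates, put

$$
\operatorname{mom}_I(\nu)=\Big(\int\theta_I\,d\nu,\ \int\|\theta_I\|^2d\nu\Big)\in\mathcal C_I:=\{(y,u)\in\mathbb R^I\times\mathbb R:u\ge\|y\|^2\}.
$$

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

**Lemma 7** *For each $i\le m$, let $I_i$ be a nonempty set of coordinates, and let $G_i:\mathcal C_{I_i}\to\mathbb R$ be continuous with compact support. For every $\gamma\in(0,1)$ and $\delta>0$ there are an MRP and constants $C>0$, $Y\ge0$ with the following properties.*

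*(a) All features lie in $\{0,\pm e_1,\dots,\pm e_m\}$, and $\|V\|_\infty\le\delta$. The residual share is at most $\delta$ on the unit ball. The fixed point of ordinary TD learning is $0$.*

*(b) For all $\theta$, $\|\Psi(\theta)\|_\infty\le Y$.*

*(c) If $\nu$ is supported in $\{\|\theta\|_\infty\le Y+2\}$, then $Q(\nu)$ is diagonal and*

$$
|Q_{ii}(\nu)/C-1|\le\delta,\qquad |q_i(\nu)/C-G_i(\operatorname{mom}_{I_i}(\nu))|\le\delta.
$$

*If $\delta$ and a rational $\gamma$ are fixed and the $G_i$ come from a fixed finite list, the MRP has $O(m)$ states and rational data, and can be constructed in polynomial time.*

See Appendix H for the proof. The reward bound and the variance ratio in this construction grow as $\delta$ decreases.

### 4.2 Arbitrary Dynamics

**Theorem 8** *Let $f$ be a Lipschitz vector field on $\mathbb R^m$ whose flow $\varphi_u$, $u\ge0$, maps the closed unit ball into itself. Let $\gamma\in(0,1)$ and $\epsilon,L>0$. There are $c>0$ and an MRP satisfying Lemma 7(a) with $\delta=\epsilon$ for which the following holds. After a warm start of length $n$ at any point of the unit ball, with probability tending to one as $n\to\infty$,*

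$$
\big\|\hat\theta_{t'}-\varphi_{c\log(t'/t)}(\hat\theta_t)\big\|\le\epsilon\qquad\text{for all }t,t'\text{ with }n\le t\le t'\le te^{L/c}.
$$

See Appendix I for the proof.

In these processes the ordinary TD solution is within $\epsilon$ of $V$ at every state. Optimal TD nevertheless follows the prescribed flow, which may be periodic or chaotic, on every window of length $L$ for the rest of the run.

### 4.3 Complexity of Finding an Equilibrium

One might try to reach an equilibrium by changing the gain matrix or the stepsizes. To assess all such changes at once, consider the following search problem.

The input is an MRP with finitely supported rewards and rational data, together with a rational $\epsilon>0$. The output is a rational $\theta$ with $\|\theta-\Psi(\theta)\|_\infty\le\epsilon$. Since $\theta-\Psi(\theta)=Q(\theta)^{-1}F(\theta)$, this asks for a point at which the mean update is small.

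Recall that PPAD is the class for which finding Brouwer fixed points and Nash equilibria is complete.

**Theorem 9** *This problem is PPAD-complete. For each fixed rational $\gamma\in(0,1)$ and each fixed $\delta>0$, it remains PPAD-hard when $\epsilon=1/5$, $|S|=O(m)$, $\|V\|_\infty\le\delta$, and all features lie in $\{0,\pm e_1,\dots,\pm e_m\}$.*

See Appendix J for the proof.

Trajectories can be simulated from the input. Hence no polynomial-time learning rule finds such a point with probability at least $2/3$ on all these instances, unless every problem in PPAD has a randomized polynomial-time algorithm.

## 5. Related Work

The classical failures of TD learning use off-policy sampling (Baird, 1995) or nonlinear approximation (Tsitsiklis and Van Roy, 1997; Brandfonbrener and Bruna, 2019). Kolter (2011) showed that an off-policy distribution can amplify a small approximation error without bound. Our examples are linear and on-policy. Every fixed positive weighting gives a well-posed least squares problem, and the failure comes from adapting the weights.

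The closest results concern the generalized method of moments (GMM). The map $\Psi$ is the population update of iterated GMM with state indicators as instruments. Hall and Inoue (2003) analyzed how the weight matrix affects misspecified GMM. Hansen and Lee (2021) proved that the iteration contracts under sufficiently mild misspecification, and the preprint arXiv:2612.48214 treats a nonparametric version under bounded misspecification. The idea of controlling the derivative of the update by the size of the residual comes from this literature. For policy evaluation, Lemma 2 and Theorem 5 give the exact worst-case spectral bound and its effect on the online rate. Theorems 6, 8 and 9 describe behavior outside the contraction regime.

Several proof methods are borrowed. The treatment of Markov noise by Poisson's equation is standard (Benveniste et al., 1990). Lemma 4 adapts arguments for the avoidance of unstable points (Pemantle, 1990; Brandière and Duflo, 1996). A change of rate at the eigenvalue $1/2$ is familiar from urn processes (Janson, 2004). Universality theorems in the spirit of Theorem 8 are known for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021). The hardness proof reduces from the Pure-Circuit problem of Deligkas et al. (2022).

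## 6. Discussion and Future Work

Theorem 3 is local, as is the convergence theory of Ueno et al. It does not exclude other attractors, and it leaves the boundary case $\Lambda=1$ open. Our dynamical results concern recursion (3). We have not analyzed other approximators for the weights, or the simplified inverse update in Equation (28) of Ueno et al.

The lower bounds apply to weights evaluated at the algorithm's own estimate. Suppose instead that $W_t$ is updated at a separate estimate converging almost surely to $\tilde\theta$, such as least squares TD. The argument of Appendix B then gives $\hat\theta_t\to\Psi(\tilde\theta)$. This is an online counterpart of the gLSTD algorithm of Ueno et al. Its limit depends on the preliminary estimator and is generally not an equilibrium. It would be useful to know which preliminary estimator gives the smallest value error.

## 7. Conclusions

With linear features and per-state averages, Optimal TD learning retains local convergence under misspecification when $\Lambda<1$, and no such guarantee holds when $\Lambda>1$. For equal mean squared TD errors, the threshold on the residual share is $(1-\gamma)/2$. Without a bound on the variance ratio, a small approximation error guarantees neither convergence nor, under standard complexity assumptions, a tractable equilibrium equation.

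## Appendix A. Averaging and Linearization

Let $\mathcal F_t$ be the history up to time $t$. On $\mathcal D$, write $H_t=H(X_{t-1},z_t)$, and let $h(X)$ be the stationary mean of $H(X,z_t)$. Explicitly,

$$
h(X)=\Big((\mu(s)d_s)_s,\ (\mu(s)v_s(A^{-1}B))_s,\ \sum_s\mu(s)\frac{D(s)d_s^\top}{W(s)},\ \sum_s\mu(s)\frac{D(s)\bar r_s}{W(s)}\Big).
$$

Let $g(X,\cdot)$ be the $\mu$-centered solution of Poisson's equation

$$
\big((I-P)g(X,\cdot)\big)(s)=\mathbb E_s[H(X,z_t)]-h(X).
$$

Then

$$
H(X,z_t)=h(X)+\xi(X,z_t)+g(X,s_{t-1})-g(X,s_t), \tag{4}
$$

where $\mathbb E_s[\xi(X,z_t)]=0$. The functions $H,h,g,\xi$ are smooth in $X$. They are bounded and Lipschitz on compact subsets of $\mathcal D$, uniformly in their other arguments.

**Lemma 10** *Let $\mathcal K\subset\mathcal D$ be compact and $0<\alpha<1/2$. Define*

$$
\tilde X_t=\frac1t\Big(nX_n+\sum_{i=n}^{t-1}h(X_i)\Big).
$$

*With probability tending to one as $n\to\infty$, the bound $\|X_t-\tilde X_t\|\le t^{-\alpha}$ holds for every $t\ge n$ such that $X_n,\dots,X_{t-1}\in\mathcal K$.*

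**Proof** We have $t(X_t-\tilde X_t)=\sum_{i=n+1}^t\{H_i-h(X_{i-1})\}$. Insert (4). Since $X_i-X_{i-1}=O(1/i)$, summation by parts bounds the terms involving $g$ by $O(\log t)$. The remaining sum, stopped on leaving $\mathcal K$, is a martingale with bounded increments. By Azuma's inequality, its norm exceeds $t^{1-\alpha}/2$ with probability at most $C_1\exp(-C_2t^{1-2\alpha})$. These bounds are summable in $t$. ∎

If $\bar\theta$ is an equilibrium, then $\bar X=X(\bar\theta)$ is a fixed point of $h$. Put $J=\partial h(\bar X)$.

**Lemma 11** *The nonzero eigenvalues of $J$ are the numbers $\pm\sqrt\lambda$, where $\lambda$ is a nonzero eigenvalue of $M$. Every left eigenvector for a nonzero eigenvalue has a nonzero $W$ component.*

**Proof** The $D$ rows of $J$ vanish. On the remaining coordinates $(W,(A,B))$, the matrix is

$$
\begin{pmatrix}0&J_1J_0\\J_2&0\end{pmatrix},\qquad J_0=\frac{\partial(A^{-1}B)}{\partial(A,B)},\quad J_1=\frac{\partial(\mu v)}{\partial\theta},\quad J_2=\frac{\partial h_{A,B}}{\partial W}.
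$$

Its nonzero eigenvalues are the two square roots of each nonzero eigenvalue of $J_1J_0J_2$. The latter matrix has the same nonzero eigenvalues as $J_0J_2J_1$, which equals $M$ by the chain rule.

Suppose $\ell J=\omega\ell$ with $\omega\ne0$ and $\ell_W=0$. The $(A,B)$ columns give $\ell_{A,B}=0$, and the $D$ columns then give $\ell_D=0$. ∎

We also use a standard consequence of Lyapunov's theorem. If all eigenvalues of a real matrix $R$ have real part below $a$, there is a Euclidean norm in which $\|(I+R/t)y\|\le(1+a/t)\|y\|$ for all $y$ and all large $t$. If all real parts exceed $a$, there is a norm in which the reverse inequality holds.

## Appendix B. Proof of Lemma 1

For a bounded function of $z_t$, Poisson's equation and Azuma's inequality show that its sample mean converges almost surely with error $o(t^{-\alpha})$. Apply this to the finitely many products of a state indicator with a monomial of degree at most two in $(x_t,r_t)$. Work on the resulting event of probability one.

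Averages of an $o(t^{-\alpha})$ sequence are $o(t^{-\alpha})$. If $\hat\theta_t-\theta=o(t^{-\alpha})$, then $D_t(s)\to\mu(s)d_s$ and $W_t(s)\to\mu(s)v_s(\theta)$ at this rate. Their ratio converges to $d_s/v_s(\theta)$ at the same rate, and hence so do $A_t\to Q(\theta)$ and $B_t\to q(\theta)$. Taking limits in $\hat\theta_t=A_t^{-1}B_t$ gives $q(\theta)=Q(\theta)\theta$. ∎

## Appendix C. Proof of Lemma 2

All quantities are evaluated at $\bar\theta$, and $\mathbb E_\mu$ denotes an average over $s\sim\mu$. Differentiating the identity $\mathbb E_\mu[d_sb_s(\Psi(\theta))/v_s(\theta)]=0$ gives

$$
QM=2\,\mathbb E_\mu\Big[\frac{d_sb_s\,\mathbb E_s[\varepsilon x^\top]}{v_s^2}\Big]. \tag{5}
$$

Let $Ma=\lambda a$ with $0\ne a\in\mathbb C^m$. Put

$$
u_s=d_s^\top a,\qquad \tau_s^2=\mathbb E_s|x^\top a-u_s|^2,\qquad \psi_s=\phi(s)^\top a.
$$

Conditional Cauchy–Schwarz gives $|\mathbb E_s[\varepsilon x^\top a]|\le|b_s||u_s|+\tau_s\sqrt{v_s-b_s^2}$. Multiply (5) by $a^*$ on the left and $a$ on the right. Since $p(1-p)$ increases on $[0,1/2]$, we obtain

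$$
|\lambda|\le2\beta+2\sqrt{\beta(1-\beta)}\;\frac{\mathbb E_\mu[|u_s|\tau_s/v_s]}{\mathbb E_\mu[|u_s|^2/v_s]}. \tag{6}
$$

By stationarity,

$$
\mathbb E_\mu[|u_s|^2+\tau_s^2]=2\operatorname{Re}\mathbb E_\mu[\bar\psi_su_s]-(1-\gamma^2)\mathbb E_\mu|\psi_s|^2.
$$

Rearranging yields

$$
\gamma^2\,\mathbb E_\mu|u_s|^2-(1-\gamma^2)\,\mathbb E_\mu\tau_s^2=\mathbb E_\mu|u_s-(1-\gamma^2)\psi_s|^2\ge0.
$$

Consequently,

$$
\mathbb E_\mu\Big[\frac{|u_s|\tau_s}{v_s}\Big]\le\frac{\gamma}{\sqrt{1-\gamma^2}}\Big(\mathbb E_\mu\Big[\frac{|u_s|^2}{v_s^2}\Big]\,\mathbb E_\mu|u_s|^2\Big)^{1/2}\le\frac{\gamma}{\sqrt{1-\gamma^2}}\,\frac{K+1}{2\sqrt K}\,\mathbb E_\mu\Big[\frac{|u_s|^2}{v_s}\Big].
$$

The last step is Kantorovich's inequality. A variable $Z\in[1,K]$ satisfies

$$
\mathbb EZ^2\le(K+1)\mathbb EZ-K\le\frac{(K+1)^2}{4K}(\mathbb EZ)^2,
$$

and we apply this to a multiple of $1/v_s$ under the distribution proportional to $\mu(s)|u_s|^2$. Substitution in (6) gives $|\lambda|\le\Lambda$. ∎

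## Appendix D. Proof of Theorem 3

Choose $\alpha<\alpha'<a_1<a_2<1-\sqrt\Lambda$ with $\alpha'<1/2$. By Lemmas 2 and 11, all eigenvalues of $J-I$ have real part below $-a_2$. Use the corresponding norm from Appendix A. Choose a closed ball $\mathcal K\subset\mathcal D$ of radius $3\delta$ about $\bar X$ on which

$$
\|h(X)-\bar X-J(X-\bar X)\|\le(a_2-a_1)\|X-\bar X\|.
$$

Work on the event of Lemma 10 with exponent $\alpha'$. We have $\tilde X_t=\tilde X_{t-1}+t^{-1}\{h(X_{t-1})-\tilde X_{t-1}\}$. As long as both sequences have remained in $\mathcal K$, it follows that

$$
\|\tilde X_t-\bar X\|\le\Big(1-\frac{a_1}t\Big)\|\tilde X_{t-1}-\bar X\|+O(t^{-1-\alpha'}).
$$

If $\|X_n-\bar X\|\le\delta$ and $n$ is large, induction keeps $\tilde X_t$ within $2\delta$ and $X_t$ within $3\delta$ of $\bar X$. Since $a_1>\alpha'$, the recursion then gives $X_t-\bar X=O(t^{-\alpha'})$. The same bound holds for $\hat\theta_t-\bar\theta$.

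For a warm start with $\|X(\theta_0)-\bar X\|<\delta$, the condition on $X_n$ holds with probability tending to one. ∎

## Appendix E. Proof of Lemma 4

Let $E$ be the event in the statement, and put $\Delta_t=X_t-\bar X$. By Lemma 1, $\Delta_t=o(t^{-\alpha})$ almost surely on $E$. Set $g$ and $\xi$ to zero outside a compact neighborhood of $\bar X$, and define

$$
Y_t=t\Delta_t+g(X_t,s_t),\qquad \xi_t=\xi(X_{t-1},z_t).
$$

The $\xi_t$ are bounded martingale differences. On $E$, Equations (3) and (4) and Taylor's theorem give, for large $t$,

$$
Y_t=(I+J/t)Y_{t-1}+\xi_t+O(\|\Delta_{t-1}\|^2+1/t). \tag{7}
$$

*Step 1: $\Delta_t=o(t^{-1/3})$ almost surely on $E$.* Choose $\max\{\alpha,1/3\}<\alpha'<1/2$. Almost surely $\sum_{i\le t}\xi_i=o(t^{1-\alpha'})$. On $E$, the sequence $\tilde Y_t=Y_t-\sum_{i\le t}\xi_i$ is therefore $o(t^{1-\alpha})$ and satisfies

$$
\tilde Y_t=(I+J/t)\tilde Y_{t-1}+t^{-1}o\big(\|\tilde Y_{t-1}\|+t^{1-\alpha'}\big).
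$$

By Lemma 11, the spectrum of $J$ splits into eigenvalues with real part above $1-\alpha$ and eigenvalues with real part at most zero. Decompose $\tilde Y_t=\tilde Y_t^++\tilde Y_t^-$ accordingly. Using the norms of Appendix A on the two subspaces, put $P_t=\|\tilde Y_t^+\|$ and $N_t=\|\tilde Y_t^-\|+t^{1-\alpha'}$. For some $a>1-\alpha$,

$$
P_t\ge\Big(1+\frac at\Big)P_{t-1}-\frac{o(P_{t-1}+N_{t-1})}t,\qquad
N_t\le\Big(1+\frac{1-\alpha'}t\Big)N_{t-1}+\frac{o(P_{t-1}+N_{t-1})}t.
$$

If $P_t\ge N_t$ at a sufficiently late time, this inequality persists, because $a>1-\alpha'$. Then $P_t\ge t^{a-o(1)}$, contradicting $\tilde Y_t=o(t^{1-\alpha})$. So eventually $P_t<N_t$. The second recursion now gives $N_t\le t^{1-\alpha'+o(1)}$, which proves the claim.

*Step 2: future noise must cancel the present error.* Choose a nonzero $\ell$ with $\ell J=\omega\ell$ and $\operatorname{Re}\omega>1-\alpha>1/2$. Put $\Pi_t=\prod_{i\le t}(1+\omega/i)$, so that $|\Pi_t|\asymp t^{\operatorname{Re}\omega}$. On $E$ we have $\ell Y_t/\Pi_t\to0$. Summing (7) over $t>k$ and using Step 1 gives

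$$
\ell Y_k+\sum_{t>k}\frac{\Pi_k}{\Pi_t}\,\ell\xi_t=O(k^{1/3}).
$$

On $E$, the difference $\xi_t-\xi(\bar X,z_t)$ eventually equals its product with $\mathbf 1\{\|\Delta_{t-1}\|\le t^{-1/3}\}$. That product is a martingale difference of size $O(t^{-1/3})$. Its contribution to the sum has second moment $O(k^{1/3})$. Hence

$$
\mathbf 1_E\big(k^{-1/2}\ell Y_k+U_k\big)\to0\ \text{ in probability},\qquad U_k=k^{-1/2}\sum_{t>k}\frac{\Pi_k}{\Pi_t}\,\ell\xi(\bar X,z_t). \tag{8}
$$

*Step 3: this cancellation has probability zero.* By Lemma 11, $\ell_W(s)\ne0$ for some $s$. Given a transition from $s$ to $s'$, the quantity $\ell\xi(\bar X,z_t)$ is a quadratic polynomial in $r_t$ with leading coefficient $\ell_W(s)$. It cannot vanish at three reward values, so its stationary second moment is positive.

Conditionally on $\mathcal F_k$, the variable $U_k$ has mean zero. By irreducibility, the terms with $k<t\le2k$ bound its second moment away from zero for large $k$. Burkholder's inequality bounds its fourth moment uniformly. Thus for any $\mathcal F_k$-measurable $u$,

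$$
\mathbb E[|u+U_k|^2\mid\mathcal F_k]\ge|u|^2+C_1,\qquad \mathbb E[|u+U_k|^4\mid\mathcal F_k]\le C_2(|u|^2+C_1)^2,
$$

with constants $C_1,C_2>0$. The Paley–Zygmund inequality gives $c>0$ such that the event $\Gamma_k=\{|k^{-1/2}\ell Y_k+U_k|\ge c\}$ has conditional probability at least $c$ for all large $k$.

If $E'$ depends on finitely many transitions, then $\Pr(\Gamma_k\cap E')\ge c\Pr(E')$ for large $k$. By (8), $\Pr(\Gamma_k\cap E)\to0$. Therefore $c\Pr(E')\le\Pr(E\triangle E')$. Approximating $E$ by such events gives $\Pr(E)=0$. ∎

## Appendix F. Proof of Theorem 5

Here and in Appendix G, $N$ denotes a fresh independent random variable with three values, mean zero and variance one.

Take positive numbers $a_k$, indexed by a finite cycle, with $R_k=a_{k+1}^2/a_k^2>\gamma^2$. The states are $(k,y,j)$ with $y,j\in\{\pm1\}$, and the feature is $ya_k$. The next state is $(k+1,y',j')$, where $j'$ is an independent fair sign and $\mathbb E_s[yy']=\gamma/\sqrt{R_k}$. This chain is irreducible with uniform stationary distribution.

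Given the state, $yx$ has mean $(1-\gamma^2)a_k$ and variance $\gamma^2a_k^2(R_k-\gamma^2)$. Let $U$ be its standardized version. For numbers $v_k>0$ and $0<\kappa<1$, define

$$
r=-yj\sqrt{v_k}\Big\{\sqrt\beta+\sqrt{1-\beta}\,\big(\kappa U+\sqrt{1-\kappa^2}\,N\big)\Big\}.
$$

Then $v_s(0)=v_k$ and $b_s(0)=yj\sqrt{\beta v_k}$. Summing over $j$ shows that $0$ is an equilibrium, and its residual share is $\beta$. Formula (5) gives

$$
M=2\beta+\frac{2\kappa\gamma\sqrt{\beta(1-\beta)}}{1-\gamma^2}\cdot\frac{\sum_ka_k^2\sqrt{R_k-\gamma^2}/v_k}{\sum_ka_k^2/v_k}. \tag{9}
$$

For $K=1$, use a cycle of length one with $a_k=v_k=1$. Then $M\to\Lambda$ as $\kappa\to1$.

For $K>1$, use two kinds of position, with $(v_k,R_k)=(1,R_+)$ or $(K,R_-)$. Set $R_+=\gamma^2+K(1-\gamma^2)$. With $n_+$ positions of the first kind and $n_-$ of the second, the cycle closes when $R_-=R_+^{-n_+/n_-}$. We can therefore let $R_-$ approach $\gamma^2+(1-\gamma^2)/K$.

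Let $T_+$ and $T_-$ be the sums of $a_k^2$ over the two kinds. Since $\sum_k(R_k-1)a_k^2=0$,

$$
\frac{T_-}{T_+}=\frac{R_+-1}{1-R_-}\longrightarrow K.
$$

The last fraction in (9) thus tends to $\sqrt{1-\gamma^2}\,(K+1)/(2\sqrt K)$. Letting $\kappa\to1$ again gives $M\to\Lambda$.

In either case we can arrange $M>(1-\alpha)^2$, and Lemma 4 applies. ∎

## Appendix G. Proof of Theorem 6

We may decrease $\beta$ so that $(1-\gamma)/2<\beta\le1/2$. Then $0\le1-2\beta<\gamma$.

*The chain.* The states are $(i,y,j)\in\{1,2\}\times\{\pm1\}^2$, with feature $ye_i$. Fix a small $p>0$.

- With probability $1-p$, keep $i$, and draw $y'$ with $\Pr(y'=y)=(1+\gamma)/2$.
- With probability $p$, switch $i$, and draw $y'$ uniformly.

In both cases $j'$ is an independent fair sign. The transition matrix is positive and symmetric.

Put $\tilde x=yx$ and $d_0=1-(1-p)\gamma^2$. Given the state, $\tilde x$ has mean $d_0e_i$ and a diagonal covariance matrix $C_i$. Its $i$th diagonal entry is $\gamma^2(1-p)d_0$, and the other is $\gamma^2p$.

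*The rewards.* Define

$$
M_0=\begin{pmatrix}1&p\\-p&1\end{pmatrix},\qquad k_i=\frac{d_0}{2\sqrt\beta}\big(M_0^\top e_i-2\beta e_i\big).
$$

For both values of $i$, as $p\to0$,

$$
k_i^\top C_i^{-1}k_i=\frac{d_0(1-2\beta)^2}{4\beta\gamma^2(1-p)}+\frac{d_0^2\,p}{4\beta\gamma^2}\longrightarrow\frac{(1-\gamma^2)(1-2\beta)^2}{4\beta\gamma^2}<1-\beta.
$$

The final inequality is equivalent to $(1-2\beta)^2<\gamma^2$. Choose $p$ so that $\sigma^2=1-\beta-k_i^\top C_i^{-1}k_i>0$, and set

$$
U=\sqrt\beta+k_i^\top C_i^{-1}(\tilde x-d_0e_i)+\sigma N,\qquad r=-yjU.
$$

Then $\mathbb E_sU=\sqrt\beta$, $\mathbb E_sU^2=1$ and $\mathbb E_s[\tilde xU]=d_0M_0^\top e_i/(2\sqrt\beta)$.

*The equilibrium.* Let $n_i(\theta)=\mathbb E_s(\tilde x^\top\theta)^2$, a positive definite quadratic form. Since $y\varepsilon=\tilde x^\top\theta+jU$,

$$
v_s(\theta)=v_{i,j}(\theta):=1+n_i(\theta)+j\,d_0(M_0\theta)_i/\sqrt\beta.
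$$

Summing over states gives

$$
F_i(\theta)=\frac{d_0}4\sum_{j=\pm1}\frac{d_0\theta_i+j\sqrt\beta}{v_{i,j}(\theta)}
=\frac{d_0^2}2\cdot\frac{\theta_i\{1+n_i(\theta)\}-(M_0\theta)_i}{v_{i,1}(\theta)\,v_{i,-1}(\theta)}. \tag{10}
$$

Suppose $F(\theta)=0$. Multiply the $i$th numerator by $\theta_i$ and sum over $i$. Because $\theta^\top M_0\theta=\|\theta\|^2$, this gives $\sum_i\theta_i^2n_i(\theta)=0$. Thus $0$ is the only equilibrium. There $v_s=1$ and $b_s^2=\beta$, which proves (a).

We have $Q(0)=d_0^2I/2$, so (10) gives $M=I-Q(0)^{-1}\partial F(0)=M_0$. Its eigenvalues $\lambda=1\pm\mathrm ip$ satisfy

$$
(\operatorname{Re}\sqrt\lambda)^2=\frac{1+\sqrt{1+p^2}}2>1.
$$

Lemma 4 with $\alpha=0$ excludes convergence to $0$, and Lemma 1 excludes every other limit. ∎

## Appendix H. Proof of Lemma 7

*Step 1: reciprocal second moments span a dense set.* For $c\in\mathbb R^I$ and $\sigma>0$, define on $\mathcal C_I$

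$$
\rho_c(y,u)=\frac{u-2c^\top y+\|c\|^2}{|I|},\qquad k_{c,\sigma}=\frac1{\sigma^2+\rho_c}.
$$

The function $\rho_c$ is nonnegative and tends to infinity at infinity, so $k_{c,\sigma}\in C_0(\mathcal C_I)$.

Suppose a finite signed measure annihilates all these functions. Differentiating in $\sigma^2$ at $1$ shows that it annihilates every positive integer power of $(1+\rho_c)^{-1}$. By the Weierstrass theorem, its image under $\rho_c$ is zero. Its Fourier transform therefore vanishes at all multiples of $(-2c,1)$. As $c$ varies these vectors form a dense set, so the measure is zero.

By the Hahn–Banach theorem, the span is dense in $C_0(\mathcal C_I)$. Approximate each $G_i$ uniformly within $\delta/2$ by a finite sum

$$
\sum_{a\in\mathcal A_i}\kappa_ak_{c_a,\sigma_a}.
$$

The kernels depend continuously on their parameters in the uniform norm, so all parameters can be rational.

*Step 2: the process.* Create a *gate* for each $a\in\mathcal A_i$ and an *anchor* for each $i$. Call these the inner states of index $i$, and let $N$ be the total number of inner states. They all have feature $0$. Also create *leaves* with features $\pm e_k$.

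Fix a small rational $\eta>0$ and put $p=\eta^7$. For a gate, set $y_a=\kappa_a/\eta^2$. For an anchor, set $y_a=0$ and $\sigma_a=\eta$. From an inner state $a$ of index $i$:

- With probability $p$, move to the leaf $-e_i$ with base reward $\gamma y_a$.
- Otherwise, a gate draws $k\in I_i$ and a sign $j$ uniformly, and moves to the leaf $-je_k$ with base reward $\gamma jc_{a,k}$. An anchor instead moves to a uniform inner state with base reward $0$.

Add an independent fair $\pm\gamma\sigma_a$ to the base reward. From a leaf, move to a uniform inner state with an independent fair reward $\pm N/p$.

Discard unreachable leaves. The resulting chain is irreducible and contains every leaf $-e_i$. Inner states are entered only through uniform draws, so they have a common stationary mass $\mu_0$. Leaves are entered only from inner states, so their total mass is at most $N\mu_0$.

*Step 3: its moments.* At an inner state of index $i$, we have $d_a=\gamma pe_i$, $\bar r_a=\gamma py_a$, and

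$$
v_a(\theta)=\gamma^2\Big\{\sigma_a^2+p(\theta_i-y_a)^2+(1-p)\frac{\|\theta_{I_i}-c_a\|^2}{|I_i|}\Big\}, \tag{11}
$$

with the last term absent for an anchor. At a leaf, $d_s=\phi(s)$, $\bar r_s=0$ and $v_s\ge N^2/p^2$.

Every $d_s$ lies on a coordinate axis. Hence $Q(\nu)$ is diagonal, and $\Psi_i$ is a convex combination of $0$ and the $y_a$ of index $i$. This proves (b) with $Y=\max_a|y_a|=O(\eta^{-2})$.

On the box in (c), $p(\theta_i-y_a)^2=O(\eta^3)$. By (11), uniformly in $\nu$,

$$
\frac{\gamma^2}{v_a(\nu)}=\begin{cases}k_{c_a,\sigma_a}(\operatorname{mom}_{I_i}(\nu))\,(1+O(\eta))&\text{at a gate},\\ \eta^{-2}(1+O(\eta))&\text{at an anchor}.\end{cases}
$$

Take $C=\mu_0p^2/\eta^2$. In $Q_{ii}(\nu)/C$, the anchor contributes $1+O(\eta)$, the gates contribute $O(\eta^2)$, and the leaves contribute at most $\eta^2/N$. Only gates contribute to $q_i$, and

$$
q_i(\nu)/C=\sum_{a\in\mathcal A_i}\kappa_ak_{c_a,\sigma_a}(\operatorname{mom}_{I_i}(\nu))+O(\eta).
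$$

This proves (c) for small $\eta$.

For (a), note that $\|V\|_\infty\le\gamma pY/(1-\gamma)=O(\eta^3)$. By (11), $b_a^2/v_a\le p$ at inner states. At leaves, $b_s^2/v_s\le p^2$ on the unit ball. Only leaves have nonzero features, so the ordinary TD equation is $\sum_{\text{leaves}}\mu(s)\phi(s)\phi(s)^\top\theta=0$.

If the $G_i$ come from a fixed finite list, the sums in Step 1 and all implied constants can be chosen independently of $m$. Then $\eta$ is a constant, which gives the final assertion. ∎

## Appendix I. Proof of Theorem 8

Let $c>0$ be small, and let $\operatorname{proj}$ be the projection onto the unit ball. Choose a continuous compactly supported $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$. Apply Lemma 7 with every $I_i=\{1,\dots,m\}$ and

$$
G(y,u)=\chi(u)\,\varphi_{2c}(\operatorname{proj}y).
$$

We abbreviate $G(\operatorname{mom}(\nu))$ to $G(\nu)$. Note that $\|G\|\le1$. The tolerance $\delta\le\min\{\epsilon,1/4\}$ is fixed below. For $t\ge n$, define

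$$
\nu_t=\frac1t\Big(n\delta_{\theta_0}+\sum_{i=n}^{t-1}\delta_{\hat\theta_i}\Big),\qquad u_t=\frac1t\Big(n\theta_0+\sum_{i=n}^{t-1}G(\nu_i)\Big),
$$

where $\delta_\theta$ is a point mass. Thus $\|u_t\|\le1$.

*Step 1: the algorithm follows $u_t$.* Let $\mathcal K_0$ consist of the points $(\mu d,\mu v(\nu),A,A\theta)$ such that $\nu$ is supported in the ball of radius $2$, $\|A/C-I\|\le1/2$ and $\|\theta\|\le2$. Choose a compact neighborhood $\mathcal K\subset\mathcal D$ of $\mathcal K_0$. Let $\tau$ be the first time $t\ge n$ at which $X_t\notin\mathcal K$ or $\|\hat\theta_t\|>2$.

Use Lemma 10 and the convergence of the warm start. With probability tending to one, uniformly over $n\le t\le\tau$,

$$
D_t=\mu d+o(1),\qquad W_t=\mu v(\nu_t)+o(1),
$$

where $o(1)$ refers to $n\to\infty$. For $t<\tau$, the last two components of $h(X_t)$ are therefore $Q(\nu_t)+o(1)$ and $q(\nu_t)+o(1)$. For large $n$ and all $n\le t\le\tau$, Lemmas 7(c) and 10 now give

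$$
\|A_t/C-I\|\le2\delta,\qquad \|B_t/C-u_t\|\le2\sqrt m\,\delta.
$$

Choose $\delta$ small enough that these inequalities imply $\|\hat\theta_t-u_t\|\le c^2$. Then $\|\hat\theta_t\|\le1+c^2<2$, and $X_t$ is within $o(1)$ of $\mathcal K_0$. A finite $\tau$ would contradict these conclusions, so $\tau=\infty$.

*Step 2: $u_t$ follows the flow.* From here on, implied constants depend only on $f$ and $L$. Let $y_t$ be the mean of $\nu_t$. Since $\nu_t$ is supported in the ball of radius $1+c^2$,

$$
G(\nu_t)=y_t+2cf(y_t)+O(c^2).
$$

The sequences $y_t$ and $u_t$ both start at $\theta_0$ and satisfy

$$
y_{t+1}-y_t=\frac{u_t-y_t+O(c^2)}{t+1},\qquad u_{t+1}-u_t=\frac{y_t-u_t+2cf(y_t)+O(c^2)}{t+1}.
$$

Subtracting these equations shows by induction that $\|u_t-y_t\|=O(c)$. Adding them shows that $m_t=(u_t+y_t)/2$ satisfies

$$
m_{t+1}=m_t+\frac c{t+1}\{f(m_t)+O(c)\}.
$$

This is an Euler scheme for $f$ with a perturbation of size $O(c)$. Gronwall's inequality gives

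$$
\|m_{t'}-\varphi_{c\log(t'/t)}(m_t)\|=O(c)\qquad\text{whenever }0\le c\log(t'/t)\le L.
$$

Since $\|\hat\theta_t-m_t\|=O(c)$, the theorem follows for sufficiently small $c$. ∎

## Appendix J. Proof of Theorem 9

*Membership.* We use the following result of Etessami and Yannakakis (2010). Suppose a family of self-maps of rational boxes is computable in polynomial time and has Lipschitz constants at most $2^{\mathrm{poly}}$ in the input length. Then finding a point that is moved by at most a given rational $\epsilon$ is in PPAD.

By the convex combination property in Section 2.1, $\Psi$ takes values in a box of radius $2^{\mathrm{poly}}$. On this box, every $v_s$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The matrix $\sum_s\mu(s)d_sd_s^\top$ is rational and positive definite with polynomial bit length, so $\lambda_{\min}(Q)\ge2^{-\mathrm{poly}}$ on the box. Hence the rational map $\Psi$ has the required properties.

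*Hardness.* A Pure-Circuit instance has variables $1,\dots,m$, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two types of gate.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Deligkas et al. (2022) proved that this problem is PPAD-complete.

Let $R_{a,b}$ be the continuous function that equals $0$ below $a$, equals $1$ above $b$, and is linear in between. For the output $i$ of a NOR gate with inputs $j,k$, put

$$
g_i(\theta)=1-R_{1/4,3/4}(\max\{\theta_j,\theta_k\}).
$$

For the two outputs of a PURIFY gate with input $j$, use $R_{1/4,1/2}(\theta_j)$ and $R_{1/2,3/4}(\theta_j)$.

Let $I_i$ be the input set of the gate with output $i$, and set $G_i(y,u)=\chi(u)g_i(y)$, with $\chi$ as in Appendix I. These functions come from a list of three. Apply Lemma 7 with tolerance $\min\{\delta,1/50\}$.

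Suppose $\|\theta-\Psi(\theta)\|_\infty\le1/5$. By Lemma 7(b), $\theta$ lies in the box of Lemma 7(c). Applying (c) to the point mass at $\theta$ gives

$$
|\theta_i-G_i(\theta_{I_i},\|\theta_{I_i}\|^2)|\le\frac15+\frac2{49}<\frac14.
$$

Since $0\le G_i\le1$, every coordinate lies in $[-1/4,5/4]$. Thus $\|\theta_{I_i}\|^2<4$, the cutoff equals $1$, and $|\theta_i-g_i(\theta)|<1/4$.

Assign $0$ to variable $i$ if $\theta_i\le1/4$, assign $1$ if $\theta_i\ge3/4$, and assign $\bot$ otherwise. Whenever $g_i(\theta)\in\{0,1\}$, variable $i$ receives that value. This gives both NOR conditions and the copying condition for PURIFY. At least one of the two PURIFY ramps always takes a value in $\{0,1\}$, which gives the remaining condition. The assignment therefore solves the instance. ∎
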